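# Randomized and Optimal Network Bid Prices to Second Order under Smooth Fares

Claude

*Autonomous unpublished manuscript*

*The randomized linear programming (RLP) method moves bid prices away from those of the deterministic linear program (DLP). We ask whether it moves them in the right direction and by the right amount. We consider a fixed network in which fares have smooth densities near the bid prices, every leg has local demand, and every leg has either a positive DLP price or ample slack. With k periods remaining, we determine the optimal displacement costs to within O(1/k). They differ from the DLP values by an explicit term of size O((ln k)/k) that is additive over legs. We also expand the mean RLP bid price, computed with a continuity correction. Under stationary demand, the optimal adjustment is ln k times the RLP adjustment, up to O(1/k). Hence RLP attains O(1/k) accuracy if capacity and demand are first divided by ln k. When low fares tend to book first, the RLP adjustment can have the wrong sign. No method based only on the distribution of total demand attains O(1/k) accuracy for all booking orders.*

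The case for randomizing the linear program is that the mean of demand is not enough to determine the marginal value of a seat. TALLURI AND VAN RYZIN (1999), developing an idea of SMITH AND PENN (1988), therefore averaged dual prices over simulated demands. In their tests this gave small gains on two networks with fairly uniform booking curves, and inconsistent results on a third where low fares booked first. They suggested that the booking curves might be responsible. We compare the adjustment that randomization makes with the adjustment that an optimal policy makes.

## 1. INTRODUCTION AND OVERVIEW

We use a network model with random fares, as in TALLURI AND VAN RYZIN (1998). There are $m$ legs and $n$ itineraries, and itinerary $j$ has incidence vector $A^j\in\{0,1\}^m$. Superscripts index components, subscripts give the time remaining, and $e^i$ is the $i$th unit vector.

Periods are independent, and each brings at most one request. In period $t$, the request is for itinerary $j$ with a fare in $dr$ with probability $f_t^j(r)\,dr$. Fares lie in $[0,\bar r]$. We denote the request by $(A_t,r_t)$, with both entries zero if there is none. Put

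$$a_t^j(u)=\int_u^\infty f_t^j(r)\,dr,\qquad h_t^j(u)=\int (r-u)^+f_t^j(r)\,dr .$$

Write $\Delta_bF(x)=F(x)-F(x-b)$ and $\Delta_j=\Delta_{A^j}$. The optimal expected revenue from capacity $x$ satisfies $J_0=0$ and

$$J_t(x)=J_{t-1}(x)+\sum_{j:\,A^j\le x}h_t^j\big(\Delta_jJ_{t-1}(x)\big).\tag{1}$$

The optimal policy sells itinerary $j$ when its fare exceeds the displacement cost $\Delta_jJ_{t-1}(x)$. A bid price vector $\mu$ approximates this cost by $\mu^{\mathrm T}A^j$.

### 1.1 Two Approximations

Let $g_t(\mu)=\sum_jh_t^j(\mu^{\mathrm T}A^j)$. In dual form, the DLP is

$$J_k^{\mathrm{LP}}(x)=\min_{\mu\ge0}\Big\{\mu^{\mathrm T}x+\sum_{t\le k}g_t(\mu)\Big\},\tag{2}$$

and its minimizer $\mu_k(x)$ is the DLP bid price. The RLP method simulates the remaining requests and solves

$$v(z)=\max\Big\{\sum_{t\le k}r_ty_t:\ \sum_{t\le k}A_ty_t\le z,\ 0\le y_t\le1\Big\}.\tag{3}$$

Let $\hat\mu(z)$ be a vector of dual prices for the capacity constraints. The perfect information (PI) revenue is $J_k^{\mathrm{PI}}(z)=Ev(z)$.

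At integer capacities the dual prices need not be unique. We remove this ambiguity with a continuity correction. Let $U$ be uniform on $[-\frac12,\frac12]^m$ and independent of demand, and define

$$\mu_k^{\mathrm R}(x)=E\hat\mu(x+U).\tag{4}$$

This is the limit of the RLP average as the number of samples grows. Proposition 1 treats the uncorrected method.

### 1.2 The Two Adjustments

Under bid price $\mu$, the capacity sold in period $t$ has mean and covariance

$$\alpha_t(\mu)=\sum_ja_t^j(\mu^{\mathrm T}A^j)A^j,\qquad \Sigma_t(\mu)=\sum_ja_t^j(\mu^{\mathrm T}A^j)A^jA^{j\mathrm T}-\alpha_t\alpha_t^{\mathrm T}.$$

The price sensitivity of sales over the last $t$ periods is

$$H_t(\mu)=\sum_{s\le t}\sum_jf_s^j(\mu^{\mathrm T}A^j)A^jA^{j\mathrm T}.$$

Define two functions of $\mu$, which differ in a single subscript:

$$\Gamma_k=\frac12\sum_{t\le k}\operatorname{tr}\big(\Sigma_tH_t^{-1}\big),\qquad \Gamma_k^{\mathrm{PI}}=\frac12\sum_{t\le k}\operatorname{tr}\big(\Sigma_tH_k^{-1}\big).\tag{5}$$

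Under the smoothness and nondegeneracy conditions of Section 2, we prove that, with $\mu=\mu_k(x)$,

$$\Delta_jJ_k(x)=A^{j\mathrm T}\big[\mu+H_k^{-1}\nabla\Gamma_k\big]+O(1/k),\tag{6}$$

$$\mu_k^{\mathrm R}(x)=\mu+H_k^{-1}\nabla\Gamma_k^{\mathrm{PI}}+O(k^{-5/4}\ln k).\tag{7}$$

The subscripts have a simple meaning. With perfect information, a demand surprise in period $t$ can be absorbed over all $k$ periods. An actual policy has only the remaining $t$ periods in which to absorb it. Under stationary demand, $\Gamma_k$ is therefore $\Gamma_k^{\mathrm{PI}}$ multiplied by $\sum_{t\le k}1/t$.

Most related work concerns revenue rather than prices. TOPALOGLU (2009) established asymptotic optimality of the RLP method. Logarithmic revenue losses in smooth models were obtained by LUEKER (1998), JASIN (2014) and BRAY (2025). Bray also proved a central limit theorem for the sampled dual prices, sharpening results of LI AND YE (2022). In pricing models, WANG AND WANG (2022) showed that re-solving the deterministic problem comes within a constant of the optimal revenue. CHEN AND WANG (2025) cite a 2026 manuscript, *Online Resource Allocation: Logarithmic Corrections and Constant Optimality Gaps*, which we have not seen. We claim no novelty for a logarithmic correction to the value function itself.

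Revenue estimates of this kind do not yield Eq. 6. Even if $J_k$ were concave, knowing it to within a constant would determine its differences only to within $O(k^{-1/2})$, which is far larger than either adjustment. For one leg, the first-order limit of the optimal thresholds is classical (ALBRIGHT AND DERMAN, 1972). We know of no earlier identification of the next term on a network, and Eq. 6 is our main result. The closest relative of Eq. 7 is the bias formula for quantile regression of FRANGURIDI, GAFAROV AND WÜTHRICH (2021), who also found terms of order $1/k$ that depend on the solver.

Section 2 proves Eq. 6, and Section 3 proves Eq. 7. Section 4 applies them to uniform and low-before-high booking curves and extends them to slack legs. Section 5 concludes.

## 2. PROPERTIES OF THE OPTIMAL DISPLACEMENT COSTS

We assume the following for some $c_0>0$ and all $t$.

CONDITION 1. *For each itinerary $j$ there is an open interval $I^j\subset(0,\bar r)$ on which $a_t^j\ge c_0$ and $f_t^j$ is infinitely differentiable. On $I^j$, the function $f_t^j$ and each of its derivatives are bounded uniformly in $t$.*

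CONDITION 2. *For $i=1,\dots,m$, itinerary $i$ is local, that is, $A^i=e^i$, and $f_t^i\ge c_0$ on $I^i$.*

Let $M=\{\mu:\mu^{\mathrm T}A^j\in I^j\text{ for all }j\}$. This is an open convex set of positive vectors. Given a compact $K\subset M$, call the state $(t,x)$ *regular* if $\mu_t(x)\in K$.

All estimates are for large $t$ and are uniform over regular states, for every choice of $K$. Constants, including $c,C>0$, depend only on $A$, $\bar r$, $K$, and the intervals and bounds in the conditions. In particular, the booking curves may vary with the horizon.

On $M$, the eigenvalues of $H_t$ are of order $t$, and its derivatives are $O(t)$. A point $\mu\in M$ is the unique minimizer in Eq. 2 at time $t$ exactly when $x=\sum_{s\le t}\alpha_s(\mu)$. At a regular state, therefore, $x^i\ge c_0t$, and the implicit function theorem gives

$$\nabla J_t^{\mathrm{LP}}=\mu_t,\qquad\nabla\mu_t=-H_t^{-1},\qquad\nabla^p\mu_t=O(t^{-p}).$$

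The same characterization shows that

$$\mu_{t-1}\big(x-\alpha_t(\nu)\big)=\nu\qquad\text{when }\nu=\mu_t(x).\tag{8}$$

Thus a bounded change in $(t,x)$ moves the DLP price by $O(1/t)$. The new state is regular for a slightly larger $K$, a fact we use without further comment.

### 2.1 An Approximate Solution of the Optimality Equation

Define $\tilde J_t(x)=J_t^{\mathrm{LP}}(x)-\Gamma_t(\mu_t(x))$. Because $\Gamma_t$ and its derivatives are $O(\ln t)$,

$$\nabla\tilde J_t=\mu_t+H_t^{-1}\nabla\Gamma_t=\mu_t+O(t^{-1}\ln t),\qquad\nabla^2\tilde J_t=-H_t^{-1}+O(t^{-2}\ln t).\tag{9}$$

LEMMA 1. *The residual $R_t=\tilde J_t-\tilde J_{t-1}-\sum_jh_t^j(\Delta_j\tilde J_{t-1})$ satisfies $\nabla R_t=O(t^{-3}\ln^2t)$.*

*Proof.* Write $O^*(\phi)$ for a smooth function of $x$ whose derivatives of each order $p\ge0$ are $O(\phi t^{-p})$. Then $\nu=\mu_t(x)$ is $O^*(1)$, as is any function of $\nu$ with uniformly bounded derivatives. The errors in Eq. 9 hold in this sense. Such bounds multiply, and they are preserved when $x$ is shifted by an $O^*(1)$ vector. They therefore apply to Taylor remainders in integral form.

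Let $x^\circ=x-\alpha_t(\nu)$, and let $Z$ be the capacity sold in period $t$ under bid price $\nu$. By Eqs. 8 and 9, $\Delta_j\tilde J_{t-1}(x)=\nu^{\mathrm T}A^j+O^*(t^{-1}\ln t)$. Linearizing $h_t^j$ at $\nu^{\mathrm T}A^j$, where its slope is $-a_t^j$, gives

$$\tilde J_{t-1}(x)+\sum_jh_t^j\big(\Delta_j\tilde J_{t-1}(x)\big)=g_t(\nu)+\nu^{\mathrm T}\alpha_t(\nu)+E\tilde J_{t-1}(x-Z)+O^*(t^{-2}\ln^2t).$$

The vector $x-Z$ has mean $x^\circ$ and covariance $\Sigma_t(\nu)$. Also $H_{t-1}^{-1}-H_t^{-1}=O^*(t^{-2})$. Expanding about $x^\circ$,

$$E\tilde J_{t-1}(x-Z)=\tilde J_{t-1}(x^\circ)-\tfrac12\operatorname{tr}\big(\Sigma_tH_t^{-1}\big)+O^*(t^{-2}\ln t).$$

By Eq. 8, $\tilde J_{t-1}(x^\circ)=\nu^{\mathrm T}x^\circ+\sum_{s<t}g_s(\nu)-\Gamma_{t-1}(\nu)$. The explicit terms now sum to $\tilde J_t(x)$, so $R_t=O^*(t^{-2}\ln^2t)$. □

### 2.2 Proof of the Expansion

Let $D_t=J_t-\tilde J_t$. We say that $P(\beta)$ holds if, for every compact $K\subset M$ and every $b\in\{0,1\}^m$,

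$$\Delta_bD_t(x)=O(t^{-\beta})$$

at regular integer states. It suffices to check unit vectors $b$, because $\Delta_bD_t$ is a sum of one-leg differences at neighboring states. We first obtain a small exponent and then improve it.

LEMMA 2. *$P(1/6)$ holds.*

*Proof.* Let $\mu=\mu_k(x)$. The requests with $r_t>\mu^{\mathrm T}A_t$ have expected revenue $J_k^{\mathrm{LP}}(x)$, and their total load $L$ has mean $x$. Accepting them whenever feasible turns away at most $\sum_i(L^i-x^i)^+$ of them. This gives the bound $J_k(x)\ge J_k^{\mathrm{LP}}(x)-C\sqrt k$ of Talluri and van Ryzin (1998).

For any policy, let $\Lambda$ be the sum of $|r_t-\mu^{\mathrm T}A_t|$ over the requests on which it disagrees with the bid price $\mu$. Its revenue is at most $\mu^{\mathrm T}x+\sum_t(r_t-\mu^{\mathrm T}A_t)^+-\Lambda$. Hence $E\Lambda\le C\sqrt k$ for the optimal policy from $x$. The same holds for the optimal policy from $x-e^i$, since one seat is worth at most $\bar r$.

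Put $\eta=k^{-1/6}$. Mark the requests for itinerary $i$ with fares in $[\mu^i+\eta,\mu^i+2\eta]$. Their number $N$ is a sum of independent indicators with mean at least $c_0\eta k$. If the optimal policy from $x$ rejects all of them, then $\Lambda\ge\eta N$. By the inequalities of Chebyshev and Markov, this has probability at most

$$\frac{C}{\eta k}+\frac{C\sqrt k}{\eta^2k}=O(\eta).$$

Starting from $x-e^i$, imitate that policy, but omit the first sale that is either marked or uses its last seat on leg $i$. At most one sale is lost, and it is a marked one except with probability $O(\eta)$. Thus $\Delta_iJ_k(x)\le\mu^i+O(\eta)$.

Next mark the fares in $[\mu^i-2\eta,\mu^i-\eta]$ instead. By the same argument, the optimal policy from $x-e^i$ rejects some marked request except with probability $O(\eta)$. Starting from $x$, imitate that policy and sell the spare seat to the first such request. This gives $\Delta_iJ_k(x)\ge\mu^i-O(\eta)$, and Eq. 9 completes the proof. □

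The next proof uses three familiar ideas. The first is to stop when the re-solved deterministic solution strays, as in Jasin (2014). The second is that marginal values behave like martingales; see ATA AND AKAN (2015). The third is to control second differences by an energy estimate, as in the Caccioppoli inequality for parabolic equations. No concavity of $J_t$ is needed.

LEMMA 3. *If $P(\beta)$ holds with $0<\beta<1$ and $\beta\ne\frac12$, then $P(\min\{2\beta,1\})$ holds.*

*Proof.* Run the optimal policy from a regular state $(k,x)$. Let $X_t$ be the remaining capacity and $\nu_t=\mu_t(X_t)$. Let $E_t$ denote expectation given the history before period $t$.

Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $K$ lies in $M$. Let $\tau$ be the first epoch at which $|\nu_t-\nu_k|>\delta$ or $t=t_0$, where $t_0$ is a large constant. Up to and including time $\tau$, all states used below have DLP prices in that neighborhood.

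*Step 1: the stopping time.* For $t>\tau$, Eq. 9 and $P(\beta)$ show that the threshold $u^j=\Delta_jJ_{t-1}(X_t)$ equals $\nu_t^{\mathrm T}A^j+O(t^{-\beta})$. Itinerary $j$ is sold with probability $q^j=a_t^j(u^j)\ge c_0$. By Condition 2, the probability of no sale is also bounded below. Equation 8 gives

$$\nu_{t-1}-\nu_t=H_{t-1}(\nu_t)^{-1}\big(X_t-X_{t-1}-\alpha_t(\nu_t)\big)+O(t^{-2}).$$

Therefore

$$\nu_{t-1}-\nu_t=O(1/t),\qquad E_t[\nu_{t-1}-\nu_t]=O(t^{-1-\beta}).\tag{10}$$

For large $t_0$, the total drift is less than $\delta/2$. The squared bounds on the martingale increments over periods $t>s$ sum to $O(1/s)$. Azuma's inequality then yields

$$\Pr(\tau=s)\le Ce^{-cs}\quad(s>t_0),\qquad E\tau=O(1).\tag{11}$$

*Step 2: a recursion for the error.* For $t>\tau$ and $b\in\{0,1\}^m$, define

$$W_t^b=\Delta_bD_t(X_t),\qquad w^b=\Delta_bD_{t-1}(X_t),\qquad\sigma^{bj}=\Delta_b\Delta_jD_{t-1}(X_t),$$

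and let $\sigma_t=\max_{b,j}|\sigma^{bj}|$. Define $W_\tau^b$ in the same way. All these quantities are $O(t^{-\beta})$. Let $W_t$ and $w$ be the $m$-vectors formed by the entries with $b=e^i$.

The next value $W_{t-1}^b$ equals $w^b-\sigma^{bj}$ if $j$ is sold, and $w^b$ if nothing is sold. Also, $w^{b+e^i}=w^b+w^{e^i}-\sigma^{bi}$ when $b^i=0$. Hence

$$W_{t-1}=w+O(\sigma_t),\qquad w^b=b^{\mathrm T}w+O(\sigma_t).\tag{12}$$

Every itinerary is feasible near $X_t$, so Eq. 1 gives

$$D_t=D_{t-1}+\sum_j\big[h_t^j(\Delta_jJ_{t-1})-h_t^j(\Delta_j\tilde J_{t-1})\big]-R_t .$$

Apply $\Delta_b$ at $X_t$. In the $j$th summand, write $h=h_t^j$, $u=u^j$, $\tilde u=u-w^{A^j}$, and

$$d=\Delta_b\Delta_j\tilde J_{t-1}(X_t)=-b^{\mathrm T}H_{t-1}(\nu_t)^{-1}A^j+O(t^{-2}\ln t).$$

That summand becomes

$$\big[h(u-d)-h(u-d-\sigma^{bj})\big]+\int_0^d\big[h'(u-s)-h'(\tilde u-s)\big]\,ds .$$

The first term is $-q^j\sigma^{bj}+O(\sigma_t^2+\sigma_t/t)$. The integral is $d\,w^{A^j}\big[f_t^j(\nu_t^{\mathrm T}A^j)+O(t^{-\beta})\big]$. Note that $w^b-\sum_jq^j\sigma^{bj}=E_tW_{t-1}^b$. Summing over $j$, and using Eq. 12 and Lemma 1, we obtain

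$$W_t^b=E_tW_{t-1}^b-b^{\mathrm T}H_{t-1}^{-1}(H_t-H_{t-1})w+O\big(\sigma_t^2+\sigma_t/t+t^{-1-2\beta}\big),\tag{13}$$

where the matrices are evaluated at $\nu_t$.

*Step 3: the second differences.* Equation 13 implies $E_tW_{t-1}^b=W_t^b+O(\sigma_t^2+t^{-1-\beta})$. Selling $j$ and selling nothing both have probability bounded below. The conditional variance of $W_{t-1}^b$ is thus at least $c\max_j(\sigma^{bj})^2$. For $Q_t=\sum_b(W_t^b)^2$, it follows that

$$E_tQ_{t-1}\ge Q_t+c\sigma_t^2-Ct^{-\beta}\big(\sigma_t^2+t^{-1-\beta}\big).$$

Take $t_0$ so large that $Ct_0^{-\beta}\le c/2$. Sum this inequality down to time $\max\{s,\tau\}$, at which $Q=O(s^{-2\beta})$. For $1\le s\le k$, this gives

$$E\sum_{t>\max\{s,\tau\}}\sigma_t^2=O(s^{-2\beta}).\tag{14}$$

*Step 4: summing the recursion.* Take $b=e^1,\dots,e^m$ in Eq. 13 and multiply by $H_t$. Since $H_tH_{t-1}^{-1}=I+O(1/t)$, Eq. 12 gives

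$$H_t(\nu_t)W_t=H_{t-1}(\nu_t)E_tW_{t-1}+O\big(t\sigma_t^2+\sigma_t+t^{-2\beta}\big).$$

By Eq. 10, the matrix $H_{t-1}(\nu_{t-1})-H_{t-1}(\nu_t)$ is $O(1)$ and has conditional mean $O(t^{-\beta})$. Moreover, $W_{t-1}=w+O(\sigma_t)$, and $w$ is known before period $t$. The product of this matrix with $W_{t-1}$ therefore has conditional mean $O(t^{-2\beta}+\sigma_t)$. Hence

$$H_t(\nu_t)W_t=E_t\big[H_{t-1}(\nu_{t-1})W_{t-1}\big]+O\big(t\sigma_t^2+\sigma_t+t^{-2\beta}\big).$$

Sum over $\tau<t\le k$ and take expectations. The terminal term is $O(E\tau)=O(1)$. By Eq. 14 and the Cauchy–Schwarz inequality, the periods $s<t\le2s$ contribute $O(s^{1-2\beta}+s^{1/2-\beta})$.

Adding over $s=1,2,4,\dots$ shows that $H_kW_k$ is $O(k^{1-2\beta})$ if $\beta<\frac12$, and $O(1)$ if $\beta>\frac12$. The lemma follows because $H_k^{-1}=O(1/k)$. □

THEOREM 1. *Under Conditions 1 and 2, uniformly over regular integer states $(k,x)$ and itineraries $j$,*

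$$\Delta_jJ_k(x)=A^{j\mathrm T}\big[\mu+H_k(\mu)^{-1}\nabla\Gamma_k(\mu)\big]+O(1/k),\qquad\mu=\mu_k(x).$$

*Proof.* Lemma 2 and three applications of Lemma 3 give $P(1/3)$, $P(2/3)$ and $P(1)$. By Eq. 9, $\Delta_j\tilde J_k=A^{j\mathrm T}\nabla\tilde J_k+O(1/k)$, and $\nabla\tilde J_k$ is the vector in brackets. □

Optimal network controls need not be bid price controls. Theorem 1 shows that, at regular states, the optimal thresholds are nevertheless within $O(1/k)$ of an explicit bid price control.

## 3. PROPERTIES OF THE RLP BID PRICE

Fix a regular state $(k,x)$, where $x$ need not be an integer vector. Let $\mu=\mu_k(x)$. Evaluate $H=H_k$, $S=\sum_{t\le k}\Sigma_t$ and $\alpha_t$ at $\mu$. Define

$$L(\nu)=\sum_{t\le k}A_t\mathbf 1\{r_t>\nu^{\mathrm T}A_t\},\qquad\xi=L(\mu)-x .$$

Then $\xi$ has mean zero and covariance $S$. Let $\hat\mu_t(z)$ be a dual price vector for Eq. 3 with request $t$ deleted. Throughout this section, $z$ lies within a fixed distance of $x$. For large $k$ it is positive, so all dual prices lie in $[0,\bar r]^m$.

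We begin with a representation of the type introduced by BAHADUR (1966).

LEMMA 4. *Outside an event of probability $O(k^{-3})$, every choice of $\hat\mu(z)$ and of $\hat\mu_t(z)$ equals $\mu+H^{-1}\xi+O(k^{-3/4}\ln k)$.*

*Proof.* For $|\nu-\mu|\le k^{-1/2}\ln k$, count the requests for $j$ with fares between $\mu^{\mathrm T}A^j$ and $\nu^{\mathrm T}A^j$. This count is a sum of independent indicators with mean $O(k^{1/2}\ln k)$. Apply Bernstein's inequality on a fare grid of mesh $1/k$, and use monotonicity between grid points. Apply Hoeffding's inequality to $\xi$. With probability $1-O(k^{-3})$, we obtain $\xi=O(\sqrt{k\ln k})$ and, for all such $\nu$,

$$L(\nu)=L(\mu)-H(\nu-\mu)+O(k^{1/4}\ln k).$$

The dual objective is the convex function $\nu^{\mathrm T}z+\sum_t(r_t-\nu^{\mathrm T}A_t)^+$. With $\nu^*=\mu+H^{-1}\xi$, it has the subgradient

$$z-L(\nu)=H(\nu-\nu^*)+O(k^{1/4}\ln k).$$

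For large $C$, this subgradient points strictly outward on the sphere $|\nu-\nu^*|=Ck^{-3/4}\ln k$, which lies in the positive orthant. By convexity, no minimizer lies outside the sphere. Deleting one request changes the subgradient by only $O(1)$. □

The remainder in Lemma 4 is larger than the bias we seek. The next lemma shows that a single request has, on average, much less influence on that remainder. Put $\theta=k^{-5/4}\ln k$.

LEMMA 5. *Uniformly over $y\in[0,1]^m$,*

$$\frac1k\sum_{t\le k}\Big|E\hat\mu_t(x+U-y)-\mu_k^{\mathrm R}(x)-H^{-1}(y-\alpha_t)\Big|=O(\theta).$$

*Proof.* Concave functions are differentiable almost everywhere. By Fubini's theorem, for almost every $z$ all the dual prices below are almost surely unique. For such $z$, put $\psi(z)=E\hat\mu(z)$, $\psi_t(z)=E\hat\mu_t(z)$, and $\rho=\hat\mu(z)-\mu-H^{-1}\xi$.

Fix a small $\delta>0$. Let $B_t$ be the event that period $t$ brings a request for itinerary $i$ with fare above $\mu^i+\delta$. These events are independent, and their probabilities are bounded below. Bessel's inequality for their standardized indicators, together with Lemma 4, gives

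$$\sum_t\big|E[\rho\mid B_t]-E\rho\big|^2\le CE|\rho|^2=O(k^{-3/2}\ln^2k).$$

On $B_t$, the dual objectives defining $\hat\mu(z)$ and $\hat\mu_t(z-e^i)$ differ by a constant near $\mu$. By Lemma 4, their minimizers coincide except with probability $O(k^{-3})$. Also $E[\xi\mid B_t]=e^i-\alpha_t$. The Cauchy–Schwarz inequality therefore gives, for $b=e^i$,

$$\frac1k\sum_t\big|\psi_t(z-b)-\psi(z)-H^{-1}(b-\alpha_t)\big|=O(\theta).\tag{15}$$

Using fares below $\mu^i-\delta$ instead gives Eq. 15 for $b=0$. Comparing the case $b=e^i$ at $z$ with the case $b=0$ at $z-e^i$ shows that

$$\psi(z-e^i)=\psi(z)+H^{-1}e^i+O(\theta).\tag{16}$$

Thus $\psi(z)+H^{-1}z$ is invariant, up to $O(\theta)$, under bounded integer shifts. Any translate of the unit cube can be cut into boxes and reassembled into another translate by integer shifts. Consequently,

$$E\psi(x+U-y)=\mu_k^{\mathrm R}(x)+H^{-1}y+O(\theta).$$

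Averaging Eq. 15 with $b=0$ over $z=x+U-y$ completes the proof. □

THEOREM 2. *Under Conditions 1 and 2, uniformly over regular states $(k,x)$,*

$$\mu_k^{\mathrm R}(x)=\mu+H_k(\mu)^{-1}\nabla\Gamma_k^{\mathrm{PI}}(\mu)+O(k^{-5/4}\ln k),\qquad\mu=\mu_k(x).$$

*Proof.* Let $v_t$ be the value of Eq. 3 with request $t$ deleted. An optimal $y_t$ maximizes the concave function $r_ts+v_t(z-sA_t)$ over $s\in[0,1]$. Because fares have densities, almost surely

$$A_ty_t=A_t\int_0^1\mathbf 1\big\{r_t>A_t^{\mathrm T}\hat\mu_t(z-sA_t)\big\}\,ds .$$

Take $z=x+U$. Except with probability $O(k^{-3})$, all dual prices are positive, and then $\sum_tA_ty_t=x+U$. The function $\hat\mu_t$ is independent of request $t$, so taking expectations gives

$$x=\sum_{t,j}A^j\int_0^1E\,a_t^j\big(A^{j\mathrm T}\hat\mu_t(x+U-sA^j)\big)\,ds+O(k^{-2}).$$

Expand $a_t^j$ to second order at $\mu^{\mathrm T}A^j$. The constant terms sum to $x$, and Lemma 5 evaluates the linear terms. By Lemma 4, the vector $\hat\mu_t-\mu$ has second moment matrix $H^{-1}SH^{-1}+O(\theta)$ and third absolute moment $O(k^{-3/2})$. Hence, up to an error $O(k\theta)$,

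$$H(\mu_k^{\mathrm R}-\mu)=\sum_{t,j}A^j\Big[f_t^j\,A^{j\mathrm T}H^{-1}\big(\alpha_t-\tfrac12A^j\big)-\tfrac12(f_t^j)'\,A^{j\mathrm T}H^{-1}SH^{-1}A^j\Big],$$

with $f_t^j$ and its derivative evaluated at $\mu^{\mathrm T}A^j$. The right side is the gradient of $\frac12\operatorname{tr}(SH^{-1})=\Gamma_k^{\mathrm{PI}}$. Its first term comes from differentiating $S$, and its second from differentiating $H^{-1}$. □

Without the continuity correction, the mean RLP price is a subgradient of the concave function $J_k^{\mathrm{PI}}$, and which subgradient it is depends on the solver. That choice cannot supply a logarithmic term.

PROPOSITION 1. *Under the assumptions of Theorem 2, every subgradient $\pi$ of $J_k^{\mathrm{PI}}$ at $x$ equals $\mu_k(x)+O(1/k)$.*

*Proof.* For almost every $z\in x+[-\frac12,\frac12]^m$, let $d=\pi-\psi(z)$ and $z'=z\pm me^i$. Concavity gives $(\pi-\psi(z'))^{\mathrm T}(z'-x)\ge0$, and Eq. 16 gives $\psi(z')=\psi(z)+O(1/k)$. Therefore

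$$m|d^i|\le\tfrac m2\|d\|_\infty+O(1/k)\qquad\text{for every }i.$$

So $d=O(1/k)$. Average over $z$ and apply Theorem 2. □

## 4. SOME CONSEQUENCES AND AN EXTENSION

### 4.1 Uniform Booking Curves

Suppose that $f_t^j=f^j$ for all $t$. Then $H_t=tH_1$, so $\Gamma_k^{\mathrm{PI}}=\Gamma_1$ and $\Gamma_k=\Gamma_1\sum_{t\le k}1/t$. With $G=H_1^{-1}\nabla\Gamma_1$, the two theorems read

$$\mu_k^{\mathrm R}(x)=\mu+\frac Gk+O(k^{-5/4}\ln k),\qquad\Delta_jJ_k(x)=A^{j\mathrm T}\Big(\mu+\frac{G\ln k}k\Big)+O(1/k).\tag{17}$$

The same vector $G$ appears in both expansions. Fix $\mu$ with $G^{\mathrm T}A^j\ne0$. For all large $k$, the RLP estimate of the displacement cost of $j$ is strictly better than the DLP estimate. However, it removes only a fraction $(1+o(1))/\ln k$ of the error.

The RLP adjustment is larger on a smaller problem, which suggests a remedy.

PROPOSITION 2. *Suppose that Conditions 1 and 2 hold and demand is stationary. Let $\ell=\lceil k/\ln k\rceil$. At regular integer states,*

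$$\Delta_jJ_k(x)=A^{j\mathrm T}\mu_\ell^{\mathrm R}(\ell x/k)+O(1/k)\qquad\text{for all }j.$$

*Proof.* Scaling capacity and time together leaves the DLP price unchanged. By Eq. 17,

$$\mu_\ell^{\mathrm R}(\ell x/k)=\mu+\frac G\ell+O(\ell^{-5/4}\ln\ell)=\mu+\frac{G\ln k}k+o(1/k).\qquad\square$$

This rescaled method needs only the demand simulator, and its linear programs are smaller than the original ones.

These price errors translate directly into lost revenue. Using bid price $\pi$ in period $k+1$, and acting optimally afterward, loses

$$\sum_j\int_{u^j}^{\pi^{\mathrm T}A^j}(r-u^j)f^j(r)\,dr,\qquad u^j=\Delta_jJ_k(x).$$

By Eq. 17, this loss is $\frac12G^{\mathrm T}H_1G\,k^{-2}\ln^2k+O(k^{-2}\ln k)$ for both DLP and RLP. For the rescaled method it is $O(k^{-2})$.

For an example, take one leg and one request per period, with fares uniform on $[0,1]$. Then $\mu=1-x/k$ and $G=\frac12-\mu$. The RLP price is the average of the means of the $x$th and $(x+1)$st highest fares. This is exactly $\mu+G/(k+1)$, in agreement with Theorem 2.

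### 4.2 Low-Before-High Booking

Again take one leg and one request per period. Let fares be uniform on $[0,1]$ in the first half of the horizon and uniform on $[0,2]$ in the second half. Conditions 1 and 2 hold with $I^1=(0,0.9)$. Let $k$ be a multiple of 16 and $x=7k/16$, so that $\mu=3/4$ and $H_k=3k/4$. From Eq. 5,

$$\Gamma_k'(\mu)=\frac{1-\mu}2\ln k+O(1),\qquad\Gamma_k^{\mathrm{PI}}(\mu)=\frac\mu2-\frac{5\mu^2}{12}.$$

Therefore

$$\Delta_1J_k(x)=\frac34+\frac{\ln k}{6k}+O(1/k),\qquad\mu_k^{\mathrm R}(x)=\frac34-\frac1{6k}+o(1/k).$$

Here randomization lowers a price that should be raised. For all large $k$, the RLP price is strictly less accurate than the DLP price.

Now reverse the two halves of the horizon. The distribution of total demand, by fare, is unchanged. But now $\Gamma_k'(\mu)=(\frac12-\mu)\ln k+O(1)$, so

$$\Delta_1J_k(x)=\frac34-\frac{\ln k}{3k}+O(1/k).$$

Any price computed from $k$, $x$ and the distribution of total demand is the same in both instances. In at least one of them, it must therefore err by $(\ln k)/(4k)-O(1/k)$ or more. The price in Theorem 1 uses the booking order and has error $O(1/k)$ in both.

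### 4.3 Slack Legs

Regularity requires a positive price on every leg. Legs with ample capacity can simply be deleted first. In the reduced network, a request that uses only deleted legs is treated as an empty period.

PROPOSITION 3. *Suppose that the reduced network satisfies Conditions 1 and 2 and that its state is regular. Suppose also that, under its DLP prices, the expected load on each deleted leg $i$ is at most $x^i-\varepsilon k$, for a fixed $\varepsilon>0$. Then the expansions for the reduced network hold for the original one, with zero prices on the deleted legs and constants that may depend on $\varepsilon$.*

*Proof.* Give the deleted legs unlimited capacity and run the optimal policy. Apply Step 1 of Lemma 3 with $\beta=1/6$ and with $\delta$ small relative to $\varepsilon$. By Eq. 11, $\tau\le\varepsilon k/4$ except with probability $O(e^{-ck})$. Before $\tau$, the conditional expected load in period $t$ exceeds the DLP load by $O(\delta+t^{-1/6})$. By Azuma's inequality, a deleted leg exceeds its true capacity with probability $O(e^{-ck})$.

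Turning away the excess requests thus costs $O(ke^{-ck})$. This bounds the effect of the deleted constraints on the value function, both at $x$ and at each $x-A^j$.

For the sampled program, Lemma 4 and Hoeffding's inequality show that the reduced solution leaves the deleted legs strictly slack with probability $1-O(k^{-3})$. On that event the two programs have the same dual prices. □

## 5. CONCLUSIONS

With smooth fares and stationary demand, randomization finds the direction in which DLP bid prices should move, but it falls short by a factor of $\ln k$. Scaling down the simulated problem supplies the missing factor. With other booking curves the direction itself can be wrong. Both findings are consistent with the experiments of Talluri and van Ryzin (1999) and with the explanation they proposed.

The results are asymptotic, for a fixed network, and concern mean RLP prices rather than finite samples. They do not cover the finite sets of fares used in those experiments, or legs on the boundary between binding and slack. The one-period losses in Section 4.1 are summable, so we claim more accurate prices and decisions, and no better order of total regret. Whether rescaling gives a useful revenue gain at airline capacities remains to be tested numerically.
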